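# Reconstruction of Distant Depth-3 Arithmetic Circuits with Unbounded Top Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box reconstruction of depth-3 circuits over a finite field $\mathbb F_q$ when the number $k$ of multiplication gates grows with the number $n$ of variables. Let $d$ bound the degree. We prove the following.

1. If every two gates are at rank distance at least $(kq\log(nd))^{O(1)}$, then a randomized algorithm recovers the circuit itself in time $\mathrm{poly}(n,d,k,q)$. Nothing else is assumed about the gates, the degree or the characteristic. A distance of $\Omega(k+\log_q d)$ is needed in general for the circuit to be unique.
2. For an *arbitrary* depth-3 circuit, the algorithm computes in time $\mathrm{poly}(n,d,k,q)$ the canonical representation introduced by Karnin and Shpilka. Linear factors are returned explicitly, and the low-rank non-linear terms are returned as black boxes.

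Earlier worst-case algorithms for $\Sigma\Pi\Sigma(k)$ circuits take quasi-polynomial time and require $k$ to be constant. The known polynomial-time algorithm for large $k$ requires $n=\Omega(d^2)$ and a joint non-degeneracy condition on all the gates.

The proof evaluates the circuit at a random point whose coordinates are power series. We show that the gates then have widely separated orders of vanishing, and we use derivatives at this point to locate linear forms that tell the gates apart.

## 1 Introduction

A reconstruction algorithm is given oracle access to a polynomial computed by an unknown circuit, and has to find a circuit for it. Karnin and Shpilka [KS09] solved this problem in quasi-polynomial time for depth-3 circuits with constantly many multiplication gates over small finite fields. They introduced a distance between gates, merged the gates that are close, and showed that the resulting representation is unique and can be learned.

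The bound on the number of gates is used twice in their work. It keeps the merged gates small, and it allows an exhaustive search for subspaces on which only one gate survives. We show that the second use can be avoided. Gates that are far apart can be separated in polynomial time, however many there are.

### 1.1 Depth-3 circuits and the rank distance

Throughout, $\mathbb F=\mathbb F_q$ has characteristic $p$, and $\log$ is to base 2. A $\Sigma\Pi\Sigma(k,d,\rho)$ circuit is a sum of at most $k$ nonzero *gates*

$$M_i=h_i\cdot\prod_j L_{i,j},\qquad \deg M_i\le d .$$

Here the $L_{i,j}$ are linear functions in $n$ variables. The *non-linear term* $h_i$ has no linear factors and is a polynomial in at most $\rho$ linear functions. The case $\rho=0$ gives ordinary depth-3 circuits.

To compute the *distance* $\Delta(M_i,M_j)$, cancel the common linear factors of the two gates. Then take the rank of the homogeneous parts of the remaining linear functions, including those on which $h_i$ and $h_j$ depend. We call the circuit *$\kappa$-distant* if $\Delta(M_i,M_j)\ge\kappa(\rho+1)$ for all $i\ne j$. These definitions are from [KS09], except that we use $\rho+1$ so that the condition has content at $\rho=0$.

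### 1.2 Statement of our results

Let $\kappa=(kq\log(2nd))^c$, where $c$ is a large absolute constant. As in [KS09], queries may come from an extension field of polynomial size.

**Theorem 1.** *Let $f$ be computed by a $\kappa$-distant $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over $\mathbb F_q$. Then $f$ has only one such circuit. A randomized algorithm, given $n,d,k,\rho$ and a black box for $f$, finds its gates with probability at least $0.9$ in time $\mathrm{poly}(n,d,k,q)$. For each gate it outputs the linear factors with their multiplicities, the linear functions on which $h_i$ depends, and a black box for $h_i$. For $\rho=0$ it outputs the circuit itself.*

For example, over $\mathbb F_2$ consider circuits of polynomial degree whose gates are at pairwise distance $n^{0.1}$. For some $\delta>0$, all such circuits with up to $n^\delta$ gates are properly learnable in polynomial time.

The next theorem makes no distance assumption.

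**Theorem 2.** *Let $f$ be computed by any $\Sigma\Pi\Sigma(k,d,\rho_0)$ circuit over $\mathbb F_q$. In time $\mathrm{poly}(n,d,k,q)$ and with probability at least $0.8$, one can find a number $\rho<(\rho_0+1)\kappa^{10k}$ and the unique $\kappa$-distant $\Sigma\Pi\Sigma(k,d,\rho)$ circuit for $f$, in the format of Theorem 1.*

Thus the only step of the Karnin–Shpilka reconstruction that remains super-polynomial is writing down the coefficients of the $h_i$. Theorem 1 also has a consequence in characteristic zero.

**Theorem 3.** *There is a constant $c'$ with the following property. Let $f\in\mathbb Z[x_1,\dots,x_n]$ be a sum of $k$ products of at most $d$ linear functions with integer coefficients in $[-\beta,\beta]$. If the pairwise distances over $\mathbb Q$ are at least $(\beta k\log(2nd))^{c'}$, then a depth-3 circuit for $f$ with at most $k$ gates can be found in randomized time $\mathrm{poly}(n,d,k,\beta)$.*

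The distance in Theorem 1 has to grow with $k$ and with $\log d$. With $a$ ranging over $\mathbb F_q^s$, the standard properties of subspace polynomials give

$$\sum_a\prod_{j=1}^{q^s-2}(x_j+\langle a,y\rangle)=0,$$

$$\prod_a(x_1+\langle a,y\rangle)+\prod_a(x_2+\langle a,y\rangle)=\prod_a(x_1+x_2+\langle a,y\rangle).$$

Splitting the first identity in half gives two circuits for one polynomial, with distances linear in the number of gates. The second identity, of a kind found in [KS07], does the same with distance $\log_q d+2$.

Our results are about small fields. A circuit with two or more gates can be $\kappa$-distant only if $q$ and $k$ are at most a small power of $n$. We also do not learn the non-linear terms as depth-3 circuits.

### 1.3 Related works

Reconstruction for $k=2$ was studied by Shpilka [Shp09] and Sinha [Sin16, Sin22]. The algorithm of [KS09] takes time $\mathrm{poly}(n)\exp(\log q\cdot(\log d)^{O(k^3)})$. Saraf and Shringi [SS25] treated $k=3$ over $\mathbb R$ and $\mathbb C$. Saraf, Shringi and Varadarajan [SSV25] treated every constant $k$ over these fields and in large characteristic. The last three algorithms run in quasi-polynomial time and output generalized circuits.

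More is known for multilinear and set-multilinear circuits [BSV21, PSV24, BS25], but the running times are at least exponential in $k$. Peleg, Shpilka and Volk [PSV24] also corrected a uniqueness claim in the multilinear part of [KS09], which we do not use. Without a condition on the gates, finding an optimal set-multilinear circuit is NP-hard [Hås90].

The closest results for large $k$ are the following.

- Kayal and Saha [KS19] reconstruct homogeneous depth-3 circuits with $n=\Omega(d^2)$, provided the spaces of partial derivatives of the gates form a direct sum. Bhargava, Garg, Kayal and Saha [BGKS22] extend this to more general gates.
- Kaplan, Shpilka and Tal [KST26] reconstruct sums of high powers over $\mathbb Q$ and in large characteristic.

These algorithms allow large fields and $k>n$, and ours does not. On the other hand, our hypothesis concerns only pairs of gates. It allows $d\gg n$, shared factors, and arbitrary multiplicities and linear dependencies.

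### 1.4 Our techniques

**Isolation by valuations.** Let $x$ be a random point of $\mathbb F[[t]]^n$. The order in $t$ of a gate at $x$ is the sum of the orders of its factors. For linearly independent factors these orders are independent, and the Littlewood–Offord inequality separates the gates. In general the factors are far from independent. We show that outside a subspace of small dimension, the factors of largest order *are* linearly independent. The proof uses the Park–Pham theorem [PP24] to compare a random subspace with a random subset.

**Reading off linear forms.** The logarithmic derivative of a gate at $x$ is dominated by its factors of largest order. However, the dominant gate may have low rank or be a $p$-th power, and then it reveals too little. We therefore use a derivative that ignores a subspace $Z$. Each round either enlarges $Z$ in a way that can happen only few times, or finds a small subspace containing a form on which two gates disagree.

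**Restricting and gluing.** Giving weights to these forms isolates one gate modulo a small subspace, with no branching. As in [Shp09, KS09], we then glue several restrictions of the gate, subtract it, and continue.

### 1.5 Organization

Section 2 sets up notation and basic tools. Section 3 proves the isolation lemma, and Section 4 finds forms that separate gates. Section 5 gives the reconstruction algorithm and proves the theorems. Appendix A contains routine black-box procedures, and Appendix B proves the sampling lemma used in Section 3.

## 2 Preliminaries

### 2.1 Gates and divisors

Let $V$ be the $n$-dimensional space of homogeneous linear functions. For a subspace $Z$, let $\mathbb F[Z]$ be the ring it generates. A *form* is a nonzero element of $V$ up to scalars, and we fix a representative of each. Let $\mathrm{Lin}(g)$ be the product of the forms dividing $g$, with multiplicities.

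A *divisor* is an integer-valued function $e$ on the forms. Its *size* is the size of its support, and $\mathrm{rank}(e)$ is the dimension of the span of its support. For a subspace $Y$ put $e[Y]=\sum_{\ell\in Y}e(\ell)$.

We write homogeneous gates as $M_i=h_i\prod_\ell \ell^{e_i(\ell)}$, where $h_i$ has no linear factor. Let $H_i$ be the smallest subspace with $h_i\in\mathbb F[H_i]$. Until Section 5.4, a *circuit* is a sum of at most $k$ homogeneous gates of degree at most $d$, with $\dim H_i\le\rho\le n$. It is *$r$-separated* if $\mathrm{rank}(e_i-e_j)>r$ for all $i\neq j$.

### 2.2 Parameters

Let $C_0$ be the constant of Theorem B.1. Each parameter below depends only on earlier ones.

$$m_0=\lfloor\log(2qd^2)\rfloor+2,\qquad s_0=200qk^3m_0,\qquad \varepsilon=1/(100k^3s_0),$$

$$w=\lceil\log(10kdn^2/\varepsilon)\rceil,\qquad K=1000qw^2/\varepsilon^2,\qquad u=3qKs_0,$$

$$m=\lceil 8C_0qK\log(3qK)/\varepsilon\rceil,\qquad \eta=1/(32m^2),$$

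$$L_0=k\rho+(k^2m_0+1)u,\qquad L=L_0+\lceil50qm^2\log(4d)\rceil,\qquad L_1=L\lceil1+\ln(2d)/\eta\rceil,$$

$$T=\lceil k(L_1+\rho)\log(2d)/\varepsilon\rceil,\qquad R_0=(3qK+3)T+3L_1+2\rho,\qquad R=m_0(u+R_0).$$

Note that $R\le(kq\log(2nd))^{O(1)}(\rho+1)$.

### 2.3 Rank preserving quotients

For a subspace $Y$, let $e/Y$ be the divisor on $V/Y$ whose value at a form $\lambda$ is the sum of $e(\ell)$ over the forms $\ell\notin Y$ with image $\lambda$. If $Y\cap H_i=0$, let $M_i/Y$ be obtained by deleting the factors of $M_i$ that lie in $Y$ and reducing modulo $Y$. It is a gate with divisor $e_i/Y$ and space $(H_i+Y)/Y$.

Subspaces are *independent* if their sum is direct. The next two lemmas adapt the lower bound for two-query locally decodable codes [GKST06, DS07]. They play the role of Lemma 4.9 in [KS09].

**Lemma 2.1.** *Let $e\neq0$ have size at most $2d^2$, and let $Y_1,\dots,Y_{m_0}$ be independent. Then $e/Y_a\neq0$ for some $a$.*

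*Proof.* Suppose not. Let $\mathbf v$ be uniform among the nonzero multiples of the forms in the support of $e$. If $\mathbf v\notin Y_a$, then $\mathbf v+Y_a$ contains a second such vector, because $e/Y_a=0$. So the entropy of $\mathbf v$ given $\mathbf v \bmod Y_a$ is at least $\Pr[\mathbf v\notin Y_a]$.

A nonzero vector lies in at most one $Y_a$, so these conditional entropies sum to at least $m_0-1$. By independence and the chain rule, their sum is at most the entropy of $\mathbf v$. This is at most $\log(2qd^2)<m_0-1$, a contradiction. ∎

**Lemma 2.2.** *For every $R$-separated circuit there is a subspace $B\supseteq\sum_i H_i$ of dimension at most $L_0-u$ with the following property. If $\dim Y\le u$ and $Y\cap B=0$, then the gates $M_i/Y$ are $R_0$-separated.*

*Proof.* Fix $e=e_i-e_j$. Call $Y$ *bad* if $\dim Y\le u$ and $\mathrm{rank}(e/Y)\le R_0$. Suppose that $Y_1,\dots,Y_{m_0}$ are bad and independent. Let $Z$ be spanned by them and by the preimages of the supports of the $e/Y_a$. Then $\dim Z\le R$, so the part $e'$ of $e$ outside $Z$ is nonzero. But $e'/Y_a=0$ for all $a$, contradicting Lemma 2.1.

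So a maximal independent family of bad subspaces has a sum $B_{ij}$ of dimension at most $m_0u$. Every bad subspace meets $B_{ij}$ nontrivially. Take $B=\sum_i H_i+\sum_{i<j}B_{ij}$. ∎

We also need the isolation argument of Valiant and Vazirani [VV86].

**Lemma 2.3.** *Let $e$ be nonzero on some form of $Y$, and let $y_1,\dots,y_s$ be a random ordered basis of $Y$. With probability at least $1/(6q)$ there is an $a$ such that $e[\langle y_1,\dots,y_a\rangle]\ne0$.*

*Proof.* Let $\mu_a$ be the expected number of support forms in $\langle y_1,\dots,y_a\rangle$. Then $\mu_s\ge1$ and $\mu_{a+1}\le(q+1)\mu_a$. Take the least $a$ with $\mu_a\ge1/(2q+2)$.

If $a=1$, there is exactly one support form with probability $\mu_1$. Otherwise $\mu_a<1/2$. The events that two distinct forms lie in a random subspace of given dimension are negatively correlated. Hence there is exactly one support form with probability at least $\mu_a-\mu_a^2\ge 1/(6q)$. ∎

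### 2.4 Valuations

For a series in $t$, possibly with fractional exponents, $v(\cdot)$ denotes its lowest exponent and $\mathrm{lead}(\cdot)$ the corresponding coefficient. We use the same notation for vectors of series. We write $O(t^a)$ for a quantity of valuation at least $a$.

A *random point* is a uniform $x\in\mathbb F[[t]]^n$. Linearly independent forms take independent uniform values at it. The *depth* of a form $\ell$ is $v(\ell(x))$. Let $\xi=(\xi_1,\dots,\xi_n)$ be new indeterminates, and put

$$x'=x+t^w\xi .$$

A rational function $\varphi$ is *stable* at $x$ if $\varphi(x)$ is finite and nonzero and $\varphi(x')\in\varphi(x)\cdot(1+t\,\mathbb F[\xi][[t]])$. Quotients of stable polynomials are stable.

**Lemma 2.4.** *A nonzero polynomial $\varphi$ is stable at a random point with probability at least $1-n\deg(\varphi)\,q^{-w}$.*

*Proof.* It suffices to have $v(\varphi(x+t^{w-1}\xi))=v(\varphi(x))<\infty$. Replace $x_a$ by $x_a+t^{w-1}\xi_a$ for $a=1,\dots,n$ in turn. At step $a$, view $\varphi$ as a polynomial in its $a$-th argument. This polynomial is almost surely nonzero. Factor it over the algebraic closure of $\mathbb F(\xi_1,\dots,\xi_{a-1})((t))$. Its roots do not depend on $x_a$.

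The replacement preserves the valuation unless $v(x_a-\alpha)>w-1$ for some root $\alpha$. For a given root, all such $x_a$ agree modulo $t^w$, so this event has probability at most $q^{-w}$. ∎

## 3 An Isolation Lemma

### 3.1 Spread sets

**Definition 3.1.** A nonempty set $S$ of forms outside a subspace $Z$ is *spread over $Z$* if every $Z'\supseteq Z$ with $\dim(Z'/Z)\le L$ contains at most $\eta|S|$ forms of $S$.

To *regularize* $Z$ for a set $S$, do the following as long as $S\setminus Z$ is nonempty and not spread over $Z$: replace $Z$ by a subspace $Z'$ that violates the definition.

**Lemma 3.2.** *If $|S|\le 2d$, regularization adds at most $L_1$ dimensions. The same bound holds in total for several regularizations for $S$, even if the subspace is enlarged arbitrarily between them.*

*Proof.* Each replacement adds at most $L$ dimensions and multiplies $|S\setminus Z|$ by less than $1-\eta$. ∎

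**Lemma 3.3 (Sampling).** *Let $S$ be spread over $Z$, with $|S|\le2d$, and let $\dim B\le L_0$. There is a $j\ge0$ such that the following holds at a random point with probability at least $1-\varepsilon$. The set $X$ of forms in $S$ of depth at least $j$ satisfies $K\le|X|\le3qK$, and it is linearly independent modulo $Z+B$.*

The proof is in Appendix B.

### 3.2 Separating the valuations

We use Erdős's form of the Littlewood–Offord inequality [Erd45]. If $|a_1|,\dots,|a_s|\ge P$, then a uniformly random subset sum of the $a_i$ lies in a given half-open interval of length $P$ with probability at most $1/\sqrt s$.

**Lemma 3.4 (Isolation).** *Let $e$ have size at most $2d$ and rank greater than $\dim Z+L_1$. Suppose that an integer $P\ge1$ divides $e(\ell)$ for all $\ell\notin Z$. Let $\psi$ be a real random variable determined by the values at $x$ of the forms in $Z$. Then*

$$\Pr_x\Big[\,\Big|\psi+\sum_\ell e(\ell)\,v(\ell(x))\Big|\le4wP\Big]\le2\varepsilon .$$

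*Proof.* Regularize $Z$ for the support of $e$, obtaining $Z^*$. The part $S$ of the support outside $Z^*$ is nonempty by the rank assumption, so it is spread. Take $j$ and $X$ from Lemma 3.3 with $B=0$.

Condition on $x\bmod t^j$ and on the values of the forms in $Z^*$. This fixes $X$, $\psi$, and every term of the sum with $\ell\notin X$. Assume that the conclusion of Lemma 3.3 holds. Then the numbers $v(\ell(x))-j$, for $\ell\in X$, are independent. Each takes each of the values $0$ and $1$ with probability at least $1/(2q)$. So each can be sampled by a process that, with probability $1/q$, tosses a fair coin.

By Chebyshev's inequality, at least $K/(2q)$ coins are tossed except with probability $4q/K$. Erdős's inequality then bounds the conditional probability by $4q/K+(8w+1)\sqrt{2q/K}\le\varepsilon$. ∎

**Corollary 3.5.** *The gates of an $R_0$-separated circuit are linearly independent.*

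*Proof.* Apply Lemma 3.4 to each $e_i-e_j$, with $Z=H_i+H_j$, $P=1$ and $\psi=v(h_i(x))-v(h_j(x))$. With positive probability the numbers $v(M_i(x))$ are finite and distinct. ∎

## 4 Finding a Form that Separates Two Gates

In this section $g=\sum_i M_i$ is an $R_0$-separated circuit with at least two gates, and $G=g/\mathrm{Lin}(g)$. We prove the following.

**Theorem 4.1.**

1. *$G$ is not a polynomial in $\rho$ forms.*
2. *Let $B$ be any subspace of dimension at most $L_0$. With probability at least $1-3k^2\varepsilon$, Algorithm 1 outputs a subspace $Y$ such that $\dim Y\le3qK$, $Y\cap B=0$, and some form of $Y$ has different multiplicities in $g$ and in some $M_i$.*

The algorithm does not know $B$. For the rest of the section, divide every $M_i$ by $\mathrm{Lin}(g)$ and adjust $e_i$ accordingly. Then $G=\sum_iM_i$. The $e_i$ may now take negative values and have size at most $2d$, and their differences are unchanged. We need $Y$ to contain a form with $e_i(\ell)\neq0$ for some $i$.

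### 4.1 A derivative that ignores a subspace

Let $Z$ have basis $z$, complete it to a basis $(z,y)$ of $V$, and let bars denote images in $V/Z$. Let $P$ be a power of $p$, possibly $1$. On the field $\mathbb F(z,y^P)$ define

$$\partial_a=\frac{\partial}{\partial (y_a^P)},\qquad \mathcal D\varphi=\sum_a(\partial_a\varphi)^{1/P}\,\bar y_a .$$

Since taking $P$-th powers is additive, neither the field nor $\mathcal D$ depends on the choice of bases. The following properties are immediate.

- $\mathcal D$ is additive, and $\varphi\mapsto\mathcal D\varphi/\varphi^{1/P}$ turns products into sums.
- $\mathcal D(\ell^P)=\bar\ell$.
- $\mathcal D\varphi=0$ exactly when $\varphi\in\mathbb F(z,y^{pP})$.
- If $\varphi$ depends only on the forms in some $Z'\supseteq Z$, then so does $\mathcal D\varphi$, and its values lie in the span of $Z'/Z$.
- The multiplicity in $\varphi$ of a form $\ell\notin Z$ is divisible by $P$, as one sees by taking $y_1=\ell$.

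### 4.2 The algorithm

A vector with coordinates in $\mathbb F(\xi^{1/P})$ can be written as $\sum_r \varphi_r(\xi)\,b_r$, where the $\varphi_r$ are linearly independent over $\mathbb F$ and the $b_r$ are vectors over $\mathbb F$. We call the vectors in the span of the $b_r$ its *components*.

**Algorithm 1: Finding a separating form**

**Input:** A black box for $G$. **Output:** A subspace $Y$.

Set $Z=0$. Choose $r\in\{1,\dots,T\}$ uniformly, perform $r$ rounds, and output the $Y$ of the last round. A round is as follows.

1. Find the largest power $P$ of $p$ with $G\in\mathbb F[z,y^P]$.
2. Choose a random point $x$ modulo $t^w$. Put $\Theta=\mathcal DG(x)\wedge\mathcal DG(x')$ and $W_0=\langle\mathrm{lead}\,\mathcal DG(x)\rangle\subseteq V/Z$.
3. For $s=0,1$, put $\theta_s=\mathrm{lead}(\Theta\bmod\bigwedge^2W_s)$. Let $W_{s+1}\supseteq W_s$ be the smallest subspace such that all components of $\theta_s$ lie in $\bigwedge^2W_{s+1}/\bigwedge^2W_s$.
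4. If the coordinates of $\theta_0$ and $\theta_1$ are homogeneous linear functions of $\xi$, let $Y\subseteq V$ be their span. Otherwise let $Y=0$.
5. Choose a basis of $W_2$ that successively extends bases of $W_0$ and $W_1$. Add to $Z$ lifts of its first $3qK+3$ vectors, or of all of them if there are fewer.

We take $\mathrm{lead}(0)=0$. The space $W_{s+1}$ is spanned by $W_s$ and the contractions of the components of $\theta_s$ with linear functionals. All steps take polynomial time by Appendix A.

### 4.3 Analysis of one round

Fix $Z$ with $\dim Z\le(3qK+3)T$. For now, let $P$ be the largest power of $p$ such that *every* $M_i$ lies in $\mathbb F(z,y^P)$. Some $e_i$ is nonzero outside $Z$, so $P\le d$. Call $i$ *active* if $\mathcal DM_i\neq0$. At least one gate is active.

Let $S_{i,P}$ be the set of forms for which $e_i(\ell)/P$ is an integer not divisible by $p$. Suppose we have subspaces $Z_i\supseteq Z+H_i$ such that

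$$\dim(Z_i/Z)\le L_1+\rho,\qquad S_i:=S_{i,P}\setminus Z_i\ \text{ is empty or spread over } Z_i. \tag{1}$$

They exist by Lemma 3.2. Write $\bar Z_i=Z_i/Z$. The properties of $\mathcal D$ give

$$\gamma_i:=\frac{\mathcal DM_i}{M_i^{1/P}}=\gamma_i^\circ+\sum_{\ell\in S_i}c_\ell\,\frac{\bar\ell}{\ell},\qquad c_\ell=\frac{e_i(\ell)}P \bmod p\ \neq0 . \tag{2}$$

Here $\gamma_i^\circ$ takes values in the span of $\bar Z_i$ and depends only on the forms in $Z_i$.

For active $i$, put $\sigma_i=v(M_i(x))/P$ if $S_i\ne\emptyset$, and $\sigma_i=v(\mathcal DM_i(x))$ if $S_i=\emptyset$. Call $x$ *good* if the following hold.

- **(G1)** All $M_i$, all nonzero $\partial_aM_i$, and all forms in the supports of the $e_i$ are stable at $x$.
- **(G2)** Whenever $S_i\neq\emptyset$, the conclusion of Lemma 3.3 holds for $S_i,Z_i,B$. Moreover, the forms in the resulting set $X_i$ do not all have the same depth.
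- **(G3)** $|\sigma_i-\sigma_{i'}|>4w$ for distinct active $i,i'$.

By Lemma 2.4, (G1) fails with probability at most $\varepsilon$, since the numerators and denominators involved have total degree at most $10kdn$. For each gate, (G2) fails with probability at most $\varepsilon+(1-1/q)^{K-1}\le2\varepsilon$.

For (G3), note that in both cases of its definition, $P\sigma_i$ equals $\sum_\ell e_i(\ell)v(\ell(x))$ plus a function of the values of the forms in $Z_i$. Also $\dim(Z_i+Z_{i'})+L_1\le R_0$. So Lemma 3.4 applies to $e_i-e_{i'}$ and $Z_i+Z_{i'}$. Altogether,

$$\Pr[x\text{ is not good}]\le(k+1)^2\varepsilon. \tag{3}$$

By stability, truncating a good point modulo $t^w$ preserves (G1) and all the valuations in (G2) and (G3). Hence (3) also holds for the point used by the algorithm.

From now on $x$ is good, and $i$ is the active gate with the smallest $\sigma_i$. If $S_i\ne\emptyset$, write $X=X_i$ and $\gamma=\gamma_i$. Let $J$ be the largest depth in $X$, and let $D\subsetneq X$ be the set of forms of depth $J$.

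**Lemma 4.2.** *If $S_i=\emptyset$, then $\mathrm{lead}\,\mathcal DG(x)$ is a nonzero vector of $\bar Z_i$. Otherwise, for $\chi\in\{x,x'\}$,*

$$\mathcal DG(\chi)=M_i(\chi)^{1/P}\big(\gamma(\chi)+O(t^{3w})\big),\qquad -w\le v(\gamma(\chi))\le-J .$$

*Proof.* Let $i'$ be active. The coefficient of $\xi_a^P$ in $M_{i'}(x')$ is $t^{wP}\partial_aM_{i'}(x)$. So (G1) gives

$$v(\mathcal DM_{i'}(x'))=v(\mathcal DM_{i'}(x))\ge v(M_{i'}(x))/P-w .$$

In both cases of the definition of $\sigma_{i'}$, this valuation is at least $\sigma_{i'}-w$. For $i'\ne i$ it therefore exceeds $\sigma_i+3w$. Together with (2), this proves everything except the bound $v(\gamma(\chi))\le -J$.

Modulo $\bar Z_i$, the coefficient of $t^{-J}$ in $\gamma(x)$ is a combination of the vectors $\bar\ell$, $\ell\in D$, with nonzero coefficients. It is nonzero by (G2). Finally, $v(\gamma(x'))=v(\gamma(x))$ by (G1). ∎

Good points exist, so $\mathcal DG\ne0$. This has two consequences. First, our $P$ is the one found in step 1. Second, $G\notin\mathbb F[Z]$ whenever $\dim Z\le\rho$, which proves part 1 of Theorem 4.1.

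When $S_i\neq\emptyset$, put $b_0=\mathrm{lead}\,\gamma(x)$, so that $W_0=\langle b_0\rangle$. If $v(\gamma(x))<-J$, then $b_0\in\bar Z_i$. Otherwise $v(\gamma(x))=-J$ and

$$b_0\equiv\sum_{\ell\in D}a_\ell\bar\ell\pmod{\bar Z_i},\qquad\text{with all }a_\ell\neq0. \tag{4}$$

**Lemma 4.3.** *Suppose $S_i\ne\emptyset$. Let $W\ni b_0$ satisfy $W\cap\bar Z_i=0$ and $\bar X\not\subseteq W$. Let $b_1$ be a lift of $\mathrm{lead}(\gamma(x)\bmod W)$. Then, up to a nonzero scalar,*

$$\mathrm{lead}\big(\Theta\bmod\textstyle\bigwedge^2W\big)=\displaystyle\sum_{\ell\in X'}\alpha_\ell\,\ell(\xi)\,(b_\ell\wedge\bar\ell)\;+\;b_0\wedge\zeta . \tag{5}$$

*Here $X'\subseteq X$ and $\alpha_\ell\in\mathbb F^*$. We have $b_\ell=b_0$ if $\bar\ell\notin W$, and $b_\ell=b_1\notin W$ if $\bar\ell\in W$. The vector $\zeta$, possibly zero, has its components in $\bar Z_i$ and depends only on the values at $\xi$ of the forms in $Z_i$.*

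*If $\zeta=0$, and either $W\cap\bar X=\emptyset$ or $W=\langle\bar D\rangle$, then $X'=D$.*

*Proof.* By Lemma 4.2,

$$\Theta=\big(M_i(x)M_i(x')\big)^{1/P}\Big(\gamma(x)\wedge\big(\gamma(x')-\gamma(x)\big)+O(t^{2w})\Big).$$

By (G1), the leading coefficient of the first factor lies in $\mathbb F^*$. By (2),

$$\gamma(x')-\gamma(x)=\delta^\circ+\sum_{\ell\in S_i}\delta_\ell\bar\ell,\qquad \delta_\ell=-\frac{c_\ell\, t^w\ell(\xi)}{\ell(x)\ell(x')},$$

where $\delta^\circ=\gamma_i^\circ(x')-\gamma_i^\circ(x)$. Let $v_\ell$ be the depth of $\ell$. Then $\delta_\ell$ has valuation $w-2v_\ell$, and its leading coefficient is a nonzero multiple of $\ell(\xi)$.

For a nonzero $b\in W$, the product $b\wedge b'$ vanishes modulo $\bigwedge^2W$ exactly when $b'\in W$. Hence, modulo $\bigwedge^2W$, the terms behave as follows.

- If $\bar\ell\notin W$, then $\gamma(x)\wedge\delta_\ell\bar\ell$ has valuation $-J+w-2v_\ell$. Its leading coefficient is proportional to $\ell(\xi)\,b_0\wedge\bar\ell$.
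- If $\bar\ell\in W$, the valuation is $v(\gamma(x)\bmod W)+w-2v_\ell\ge-J+w-2v_\ell$. Unless the term vanishes, its leading coefficient is proportional to $\ell(\xi)\,b_1\wedge\bar\ell$.
- If $\delta^\circ\ne0$, then $\gamma(x)\wedge\delta^\circ$ has leading coefficient $b_0\wedge\mathrm{lead}(\delta^\circ)$, because $W\cap\bar Z_i=0$.

Some $\ell\in X$ has $\bar\ell\notin W$. Its term has valuation at most $w$. This valuation is smaller than that of the error $O(t^{2w})$ and smaller than that of every term from $S_i\setminus X$.

The leading coefficients of the remaining terms cannot cancel. Indeed, $X$ is independent modulo $Z_i$, so the $\ell(\xi)$, $\ell\in X$, are algebraically independent over the field generated by the values at $\xi$ of the forms in $Z_i$. Collecting the terms of minimal valuation gives (5).

Now let $\zeta=0$. If $W\cap\bar X=\emptyset$, the minimum is attained exactly on $D$. If $W=\langle\bar D\rangle$, let $J_2<J$ be the largest depth in $X\setminus D$. Reducing (2) modulo $W+\bar Z_i$ shows that $v(\gamma(x)\bmod W)\le-J_2$. The terms from $D$ then have a common valuation of at most $w-2J-J_2$. The other terms from $X$ have valuation at least $w-J-2J_2$, which is larger. ∎

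**Lemma 4.4.** *At a good point, at least one of the following holds.*

1. *The span of the vectors chosen in step 5 contains a nonzero vector of $\bar Z_i$.*
2. *$S_i\ne\emptyset$ and $\langle D\rangle\subseteq Y\subseteq\langle X\rangle$.*

*Proof.* If $W_0\subseteq\bar Z_i$, outcome 1 holds. So we may assume that $S_i\ne\emptyset$ and that (4) holds. We use two consequences of (5), valid whenever Lemma 4.3 applies to $W_s$.

- **(a)** If $\zeta\ne0$, then $W_{s+1}$ contains a nonzero vector of $\bar Z_i$. Indeed, for each component $b$ of $\zeta$, the product $b_0\wedge b$ is a component of $\theta_s$. This forces $b\in W_{s+1}$.
- **(b)** $W_{s+1}\subseteq W_s+\bar Z_i+\langle\bar X\rangle+\langle b_1\rangle$.

Lemma 4.3 applies to $W_0$. We claim that if $W_1\cap\bar Z_i=0$, then it also applies to $W_1$, and one of $W_0,W_1$ equals $\langle\bar D\rangle$. By (a), we have $\zeta=0$ in $\theta_0$. There are two cases.

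- Suppose $W_0$ contains an element of $\bar X$. By (4) and the independence of $X$, we have $|D|=1$ and $W_0=\langle\bar D\rangle$. Then $X'=D$, so $\dim W_1=2<|X|$.
- Otherwise $X'=D$ again, and $W_1=W_0+\langle\bar D\rangle$. By (4) and $W_1\cap\bar Z_i=0$, we get $W_1=\langle\bar D\rangle$. This does not contain $\bar X$, since $D\neq X$.

This proves the claim.

Suppose that $W_1$ or $W_2$ meets $\bar Z_i$ nontrivially, and let $W_s$ be the first that does. By (4) and (b), its image modulo $\bar Z_i$ has dimension at most $3qK+2$. Step 5 takes either all of $W_s$ or a subspace of it of dimension $3qK+3$. Either way, outcome 1 holds.

Otherwise $\zeta=0$ in both $\theta_0$ and $\theta_1$. Their coordinates are then linear in $\xi$, and $Y\subseteq\langle X\rangle$. For the $s$ with $W_s=\langle\bar D\rangle$, formula (5) reads $\theta_s=\sum_{\ell\in D}\alpha_\ell\,\ell(\xi)\,b_1\wedge\bar\ell$. The products $b_1\wedge\bar\ell$ are linearly independent modulo $\bigwedge^2W_s$, so the coordinates of $\theta_s$ span $\langle D\rangle$. This is outcome 2. ∎

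### 4.4 Proof of Theorem 4.1

It remains to prove part 2. Imagine that all $T$ rounds are performed. For each gate $i$ and each power $P\le d$ of $p$, maintain a subspace $Z_{i,P}$, initially $H_i$. At the start of each round, add the current $Z$ to it and regularize it for $S_{i,P}$. By Lemma 3.2, the initial value and all the increases of $\dim(Z_{i,P}/Z)$ total at most $\rho+L_1$. So these subspaces satisfy (1), and we use them in the analysis of the round.

Outcome 1 of Lemma 4.4 decreases $\dim((Z_{i,P}+Z)/Z)$ for some pair $(i,P)$. It can therefore occur in at most $k\log(2d)(L_1+\rho)\le\varepsilon T$ rounds.

By (3), round $r$ has a good point and outcome 2 except with probability $\varepsilon+(k+1)^2\varepsilon\le3k^2\varepsilon$. In that case (G2) gives $\dim Y\le3qK$ and $Y\cap B=0$. Every $\ell\in D$ lies in $Y$ and has $e_i(\ell)\ne0$. ∎

## 5 Reconstructing Distant Circuits

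**Theorem 5.1.** *Given a black box for an $R$-separated circuit, one can find all the $e_i$, all the $H_i$, and black boxes for all the $h_i$. This takes time $\mathrm{poly}(n,d,k,q)$ and succeeds with probability at least $0.9$.*

Fix the subspace $B$ of Lemma 2.2 for the whole circuit. The algorithm works in stages, and each stage finds one gate. In Sections 5.1 and 5.2, $f$ denotes the sum of the gates not yet found.

### 5.1 Step 1: Isolating a gate modulo a subspace

The random weights below are used as in [KS01].

**Algorithm 2: Isolating one gate**

**Input:** A black box for $f$. **Output:** A subspace $Y$, weights, and a black box for a multiple of some $M_i/Y$.

Maintain a list $y_1,\dots,y_r$ of independent forms, initially empty, with span $Y$. Repeat the following iteration.

1. Choose $\nu_1,\dots,\nu_r\in\{1,\dots,1/\varepsilon\}$ at random, and put $\omega_a=\nu_a+\dots+\nu_r$.
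2. Substitute $y_a=t^{\omega_a}$ in $f$, leaving the coordinates of a complement of $Y$ free. Let $g\in\mathbb F[V/Y]$ be the coefficient of the lowest power of $t$.
3. If $g/\mathrm{Lin}(g)$ is a polynomial in $\rho$ forms, output $Y$, $\omega$ and $g$, and stop.
4. Run Algorithm 1 on $g/\mathrm{Lin}(g)$ to get $Y'\subseteq V/Y$. Append to the list lifts of a random ordered basis of $Y'$.

A stage runs Algorithm 2 a total of $km_0$ times. It aborts if more than $s_0$ iterations are needed altogether.

**Lemma 5.2.** *With probability at least $1-0.08/k$, the stage does not abort and the following hold.*

1. *Every run outputs a nonzero multiple of some $M_i/Y$, and $M_i$ is the only gate of minimal order in $t$ under its weights.*
2. *The output subspaces, together with $B$, are independent. The output subspaces have total dimension at most $u$.*

*Proof.* We maintain the invariant that $B$, the earlier outputs and the current $Y$ are independent, and that each iteration adds at most $3qK$ forms.

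Put $Y_a=\langle y_1,\dots,y_a\rangle$, and call $(e_i[Y_a])_{a\le r}$ the *signature* of gate $i$. Under the substitution, a form in $Y_a\setminus Y_{a-1}$ has order $\omega_a$ and a constant leading coefficient. All other factors of a gate have order $0$. So $M_i$ has order $\sum_a\nu_a\,e_i[Y_a]$, and its leading coefficient is a nonzero multiple of $M_i/Y$.

Except with probability $k^2\varepsilon$, different signatures get different orders. The gates of minimal order then form a set $A$ with one signature. By Lemma 2.2 and Corollary 3.5, their leading coefficients do not cancel. So $g$ is an $R_0$-separated circuit whose gates are multiples of the $M_i/Y$, $i\in A$. By part 1 of Theorem 4.1, the run stops exactly when $|A|=1$.

Suppose $|A|\ge2$. Apply part 2 of Theorem 4.1 to the image in $V/Y$ of the sum of $B$ and the earlier outputs. This image has dimension at most $L_0$. Except with probability $3k^2\varepsilon$, the invariant is preserved, and some $\ell\in Y'$ has different multiplicities in $g$ and in one of its gates.

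We claim that the gates of $g$ do not all have the same multiplicity at $\ell$. If they all had multiplicity $a$, then $g/\ell^a$ would vanish modulo $\ell$. This would be a linear dependence among the gates $M_i/(Y+\langle\ell\rangle)$, contradicting Lemma 2.2 and Corollary 3.5.

By Lemma 2.3, with probability at least $1/(6q)$ the new forms split $A$ into several signatures. Different signatures never merge, so the number of signatures increases. This can happen at most $k-1$ times in a run.

The expected number of iterations in the stage, up to the first failure, is thus at most $7qk^2m_0$. It exceeds $s_0$ with probability at most $0.035/k$. A failure occurs within $s_0$ iterations with probability at most $4k^2\varepsilon s_0=0.04/k$. ∎

### 5.2 Step 2: Gluing the restrictions

**Lemma 5.3.** *Given outputs as in Lemma 5.2, one can compute $e_i$ and $H_i$ in polynomial time for some gate $i$, and identify a run that isolated it.*

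*Proof.* By Appendix A, each run gives $e_i/Y$ and $(H_i+Y)/Y$ for its gate. Consider two runs, with subspaces $Y$ and $\tilde Y$. By Lemma 2.2, their divisors agree modulo $Y+\tilde Y$ exactly when they isolated the same gate. So we can find $m_0\ge4$ runs with the same gate $i$. Call their subspaces $Y^1,\dots,Y^{m_0}$.

By independence, $H_i=(H_i+Y^1)\cap(H_i+Y^2)$.

A factor $\ell$ of $M_i$ lies outside $Y^1+Y^2$ or outside $Y^3+Y^4$. In the first case, $\langle\ell\rangle=(Y^1+\langle\ell\rangle)\cap(Y^2+\langle\ell\rangle)$, and the images of $\ell$ occur in $e_i/Y^1$ and $e_i/Y^2$. The second case is the same. Trying all pairs gives at most $2d^2$ candidate forms, which include the support of $e_i$.

Now solve the rational linear system asking for a function on the candidates whose quotient by each $Y^a$ is $e_i/Y^a$. The divisor $e_i$ is a solution. By Lemma 2.1, applied after clearing denominators, it is the only one. ∎

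### 5.3 Step 3: Subtracting the gate

Number the gates in the order in which they are found, and let $f$ again denote the whole input. Put $\Pi_s=\prod_\ell\ell^{e_s(\ell)}$. We must evaluate $h_1,\dots,h_s$ without a recursion whose cost multiplies from stage to stage.

**Lemma 5.4.** *After $s$ successful stages, $h_1,\dots,h_s$ can be evaluated at any point in time $\mathrm{poly}(n,d,k,q)$, with exponentially small error probability.*

*Proof.* First let $\mathbf a$ be a uniform point over the large field of Appendix A. Suppose that $h_1(\mathbf a),\dots,h_{s-1}(\mathbf a)$ are known. Take the subspace $Y$ and the weights of a run that isolated $M_s$, and let $o$ be the order of $M_s$ under these weights.

Since $Y\cap B=0$, we can choose a complement $V'\supseteq H_1+\dots+H_s$ of $Y$. Let $x(t)$ be the curve on which $y_b=t^{\omega_b}$ for all $b$, and on which each form in $V'$ keeps its value at $\mathbf a$. Then $h_1,\dots,h_s$ are constant on the curve. The gates not yet found have order greater than $o$. Hence

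$$[t^o]\Big(f(x(t))-\sum_{i<s}h_i(\mathbf a)\,\Pi_i(x(t))\Big)=h_s(\mathbf a)\cdot[t^o]\,\Pi_s(x(t)).$$

The last factor is a known nonzero polynomial in $\mathbf a$, so with high probability we can divide by it. All $s$ values thus cost $s$ interpolations of $f$ along curves. For an arbitrary point, interpolate along a random line through it. ∎

*Proof of Theorem 5.1.* While $f-\sum_{i\le s}h_i\Pi_i$ is nonzero, run a stage on it and apply Lemma 5.3. Lemma 5.4 supplies its black box at a cost bounded by one fixed polynomial. There are at most $k$ stages. The failure probability is at most $0.08$ plus the exponentially small errors of the black-box procedures. ∎

### 5.4 Proofs of the main theorems

*Proof of Theorem 1.* If $\rho>n$, replace it by $n$. Pass to $x_0^df(x/x_0)$, whose black box is obtained by interpolation. The homogenized gates have $\dim H_i\le\rho+1$ and

$$\mathrm{rank}(e_i-e_j)\ge\kappa(\rho+1)-2\rho .$$

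For large $c$, this exceeds the value of $R$ for the parameters $n+1$ and $\rho+1$. Apply Theorem 5.1 and set $x_0=1$.

The algorithm sees only $f$, and it returns any given $\kappa$-distant circuit for $f$ with probability at least $0.9$. So there is only one such circuit. ∎

*Proof of Theorem 2.* We cluster the gates as in [KS09], but choose the scale at random. Put $\rho_a=(\rho_0+1)\kappa^a-1$. Starting from the given circuit $\mathcal C_0$, define $\Sigma\Pi\Sigma(k,d,\rho_a)$ circuits $\mathcal C_a$ for $f$ as follows.

If $\mathcal C_a$ is $\kappa$-distant for the parameter $\rho_a$, let $\mathcal C_{a+1}=\mathcal C_a$. Otherwise two of its gates are at distance at most $\rho_{a+1}$. Their sum is zero or a single gate with parameter $\rho_{a+1}$, and we obtain $\mathcal C_{a+1}$ by merging them.

There are at most $k-1$ merges. So for a uniform $a\in\{0,\dots,10k-1\}$, the circuit $\mathcal C_a$ is $\kappa$-distant with probability at least $0.9$. Run the algorithm of Theorem 1 with $\rho=\rho_a$. ∎

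*Proof of Theorem 3.* Modulo a prime $p>2\beta^2$, non-proportional linear functions of the circuit remain non-proportional.

Suppose two gates are at distance $r\le n$. This is witnessed by a nonzero $r\times r$ minor of absolute value at most $(\beta n)^r$. If their distance modulo $p$ is less than $r/2$, then $p^{\lceil r/2\rceil}$ divides this minor. That happens for at most $2\log(\beta n)$ primes.

Hence one of the first $\lceil k^2\log(\beta n)\rceil+1$ primes above $2\beta^2$ preserves all distances up to a factor of $2$. These primes are at most $(2\beta k\log(2n))^{O(1)}$. So for large $c'$, Theorem 1 applies modulo one of them.

Run its algorithm for each of these primes. To answer a query over $\mathbb F_p[\alpha]/(\mu)$, lift the point to $\mathbb Z[\alpha]^n$, interpolate the value of $f$ as a polynomial in $\alpha$, and reduce.

Lift each linear factor found to a primitive integer vector with entries in $[-\beta,\beta]$, by trying its $p-1$ multiples. For the good prime, the lift is unique up to sign. This gives the gates up to scalars, and the scalars are found by linear algebra from random evaluations. Output a candidate that passes a randomized identity test against $f$. ∎

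## A Toolbox

We compute in a field $\mathbb E=\mathbb F[\alpha]/(\mu)$ whose degree over $\mathbb F$ is a sufficiently large polynomial in $n,d,k,q$. A query over $\mathbb E$ is answered by interpolating the value as a polynomial in $\alpha$. This needs only queries from an extension of polynomial size. Every procedure below has exponentially small error probability.

### A.1 Interpolation and linear relations

Interpolation lets us evaluate a black box at points over $\mathbb E[t]$, extract a coefficient of $t$, apply $\partial_a$, and divide by a known factor. Lowest orders in $t$, the number $P$, and linearity in $\xi$ are determined by random evaluation. The algorithm nests these operations to constant depth.

Consider at most $n^2$ polynomials of degree at most $d$. Their $\mathbb F$-linear relations equal those of their values at a random point of $\mathbb E^n$, except with probability $q^{n^2}d/|\mathbb E|$. The same holds for their $P$-th roots. The relations among the coordinates of a vector determine its components.

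### A.2 Finding linear factors

One can use black-box factoring [KT90], but a direct method also gives the multiplicities. Restrict $g$ to a random line over $\mathbb E$. With high probability, the following holds for every form $\ell$. The line meets $\ell=0$ in one point, no other form vanishes there, and the multiplicity of that root equals the multiplicity of $\ell$ in $g$.

So we find the roots in $\mathbb E$ of the restriction. For each root, we compute the $\mathbb F$-linear relation among the coordinates of the corresponding point, if there is one.

### A.3 Finding the forms on which a polynomial depends

We extend the derivative method of [Kay11] to characteristic $p$. Let $H$ be the smallest subspace with $G\in\mathbb F[H]$, and start with $Z=0$. While $G\notin\mathbb F[Z]$, find the largest $P$ with $G\in\mathbb F[z,y^P]$, and add lifts of the components of $\mathcal DG$ to $Z$. These components lie in $H/Z$ and are not all zero. So the process ends with $Z=H$.

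## B Proof of Lemma 3.3

We use the Park–Pham theorem in the following form.

**Theorem B.1** ([PP24, Theorem 1.1]). *There is a constant $C_0\ge1$ with the following property. Let $\mathcal H$ be a family of nonempty subsets of a finite set $S$, each of size at most $\tau$, where $\tau\ge2$. Suppose that a random subset, containing each element independently with probability $\pi$, contains a member of $\mathcal H$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$, and*

$$\sum_{\Gamma\in\mathcal G}\Big(\frac{\pi}{C_0\log\tau}\Big)^{|\Gamma|}\le\frac12 .$$

Let $S,Z,B$ be as in Lemma 3.3. Since $S$ is spread, $|S|\ge1/\eta=32m^2$, and every subspace of dimension at most $L$ contains at most $\eta|S|$ forms of $S$. Call a linearly independent subset of $S$ *closed* if its span contains no other form of $S$. The next lemma uses a doubling argument in the spirit of [SS11].

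**Lemma B.2.** *A uniformly random sequence $\ell_1,\dots,\ell_m$ of distinct forms of $S$ is independent but not closed with probability at most $1/8$.*

*Proof.* Suppose otherwise. In an independent sequence that is not closed, let $\ell_1,\dots,\ell_r$ be the shortest prefix that is not closed. Its span contains another form of $S$, whose expansion involves $\ell_r$ and some $\ell_i$ with $i<r$.

By averaging, we can fix $r$, $i$ and the other $r-2$ forms of the prefix so that at least $|S|^2/(8m^2)$ pairs $(a,b)=(\ell_i,\ell_r)$ remain. Let $Y_0$ be the span of the fixed forms. Each remaining pair has two properties.

- There is a form $c=c(a,b)\in S$ with $c\equiv\alpha a+\alpha' b\pmod{Y_0}$ and $\alpha\alpha'\ne0$.
- No other form of $S$ has the same image as $a$ in $V/Y_0$, because the prefix of length $r-1$ is closed.

For given $b$ and $c$, the image of $a$ lies on a fixed projective line. So there are at most $q+1$ choices of $a$.

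For a subspace $Y$ and $a\in S\setminus Y$, let $n_Y(a)$ be the number of forms of $S$ with the same image as $a$ in $V/Y$. For $a\in S\cap Y$, let $n_Y(a)=|S|$. These numbers do not decrease as $Y$ grows. Put

$$\Psi(Y)=\sum_{a\in S}\log n_Y(a),\qquad 0\le\Psi(Y)\le|S|\log(2d).$$

Let $Y\supseteq Y_0$ have dimension less than $L$. At most $2\eta|S|^2$ pairs are dependent modulo $Y$. So some $b$ belongs to at least $|S|/(16m^2)$ of our pairs $(a,b)$ that are independent modulo $Y$.

For each such pair, the forms $a$ and $c(a,b)$ have different nonzero images modulo $Y$, and the same nonzero image modulo $Y+\langle b\rangle$. Thus adding $b$ to $Y$ at least doubles $n_Y(a)$ or $n_Y(c)$. A form occurs in at most $q+2$ of these pairs $\{a,c\}$. Hence

$$\Psi(Y+\langle b\rangle)\ge\Psi(Y)+\frac{|S|}{16m^2(q+2)} .$$

Starting from $Y_0$, we can repeat this $L-m$ times. That exceeds the upper bound on $\Psi$. ∎

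*Proof of Lemma 3.3.* Choose $j$ so that $\mu=|S|q^{-j}$ lies in $[2K,2qK)$. The events $\ell\in X$ have probability $q^{-j}$ and are pairwise independent. By Chebyshev's inequality, $K\le|X|\le3qK$ except with probability $2/K\le\varepsilon/2$.

Put $\tau=3qK$. Let $\mathcal H$ consist of the linearly independent subsets of $S$ of size at most $\tau$ that are dependent modulo $Z+B$ or are not closed. Suppose that $|X|\le\tau$ and that $X$ is dependent modulo $Z+B$. Then a maximal independent subset of $X$ belongs to $\mathcal H$. So it suffices to show that $X$ contains a member of $\mathcal H$ with probability at most $\varepsilon/2$.

Since $S$ is spread and $L\ge L_0+m$, a random $m$-subset of $S$ is dependent modulo $Z+B$ with probability at most $2m\eta\le1/16$. By Lemma B.2, it therefore contains a member of $\mathcal H$ with probability at most $1/4$.

Put $\pi=m/(4|S|)$. A random subset of density $\pi$ has more than $m$ elements with probability at most $1/4$. Hence it contains a member of $\mathcal H$ with probability at most $1/2$, and Theorem B.1 gives a family $\mathcal G$.

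Discard the members of $\mathcal G$ that lie in no member of $\mathcal H$. The remaining ones are nonempty and linearly independent, so $\Pr[\Gamma\subseteq X]=q^{-j|\Gamma|}$ for each of them. By the choice of $m$,

$$q^{-j}<\frac{2qK}{|S|}\le\frac{\varepsilon\pi}{C_0\log\tau}.$$

It follows that $X$ contains a member of $\mathcal H$ with probability at most $\sum_{\Gamma\in\mathcal G}q^{-j|\Gamma|}\le\varepsilon/2$. ∎
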